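# Counting All Connected Subgraphs under Shuffle Differential Privacy: Accuracy versus Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shuffle model of differential privacy (DP), each node of a graph knows only its neighbors and sends anonymous messages to an untrusted analyst. For $n$ nodes and a public degree bound $d$, Fang and Yi count triangles in one round with variance $\tilde O(n^2d+nd^3)$ and $\tilde O(n+d^{1.5})$ bits per node. General cryptographic compilers reach the error of the central model, but use $\mathrm{poly}(n)$ bits per node. We study how much communication accuracy requires, under $(\varepsilon,\delta)$-edge DP with honest, non-colluding nodes.

First, every fixed connected pattern on $k\ge3$ nodes can be counted in one round with the central mean squared error (MSE) $O(d^{2k-4}/\varepsilon^2)$ and $\tilde O(n^{1-1/r}d^{O(1)})$ bits per node, where $r\le k$ depends on the pattern. Second, a power of $n$ is unavoidable. If the pattern has two edges at distance at least 3, then for $\varepsilon\le2$ and $\delta\le1/\log n$, constant MSE needs $\Omega(n^{1/4})$ bits, already at degree $k-1$. Third, for triangles, 4-cycles, 3-hop paths and every other non-star pattern with $r=1$, the optimal MSE with $c$ bits per node and a public random seed is $\tilde\Theta(nd^{2k-2}/c)$, for $c$ between a polylogarithm and a small constant times $d$. Triangles can be counted with MSE $\tilde O(nd^3)$ using such a seed and $\tilde O(d)$ bits per node.

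## 1 Introduction

Counts of small patterns, such as triangles, cycles and paths, are basic statistics of a network. Often no single party holds the network. Each user knows her own contacts and wants to keep them private. Shuffle DP addresses this setting by passing all messages through a trusted shuffler, which hides their senders.

A protocol in this model is judged by its error and its communication. Fang and Yi [13] gave one-round protocols for triangles, 4-cycles and 3-hop paths. Their variances grow at least linearly with $n$, whereas the error of a trusted curator does not depend on $n$. Bitansky, Erabelli, Garg and Ishai [7] showed that any central mechanism can be simulated in the shuffle model with statistical security. This settles the error when communication is unrestricted. Applied to a subgraph count, however, their compiler encodes a computation on the whole graph, and gives no sublinear bound on what a node sends.

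In this paper, we show that on sparse graphs sublinear communication suffices for central accuracy for every connected pattern. We also show that polylogarithmic communication does not suffice for long patterns. For the patterns of [13], we determine the optimal error at small communication budgets.

### 1.1 Our Results

Let $H$ be a fixed connected pattern with $k\ge3$ nodes. A *core* of $H$ is a set $Q$ of its nodes with two properties:

- every edge of $H$ has an endpoint in $Q$ or adjacent to $Q$;
- some tree on $Q$ joins only nodes at distance at most 2 in $H$.

Let $r$ be the smallest size of a core. Cliques have $r=1$, as do all patterns on at most five nodes except the 5-cycle. The 5-cycle, the 6-cycle, and the 5-hop and 6-hop paths have $r=2$.

**Table 1: One-round protocols for constant $\varepsilon$.** Communication is in bits per node. Our first three rows use a public seed and hold for $\mathrm{polylog}(n/\delta)\le c\le d/(6k2^k)$.

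| Pattern | Our MSE | Our comm. | Existing MSE | Existing comm. |
|---|---|---|---|---|
| triangle | $\tilde\Theta(nd^4/c)$ | $c$ | $\tilde O(n^2d+nd^3)$ [13] | $\tilde O(n+d^{1.5})$ |
| 4-cycle | $\tilde\Theta(nd^6/c)$ | $c$ | $\tilde O(n^2d^2+nd^{4.5})$ [13] | $\tilde O(n+d^{1.5})$ |
| 3-hop path | $\tilde\Theta(nd^6/c)$ | $c$ | $\tilde O(nd^{4.5})$ [13] | $\tilde O(d^{1.5})$ |
| any connected $H$ | $O(d^{2k-4})$ | $\tilde O(n^{1-1/r}d^{O(1)})$ | $O(d^{2k-4})$ [7] | $\mathrm{poly}(n)$ |

*All connected patterns (Theorems 4.2–4.4).* Our main protocol has MSE $O(d^{2k-4}/\varepsilon^2)$ and needs no shared randomness. Its communication is sublinear when $d$ is at most a small power of $n$. It also provides node DP with MSE $O(d^{2k-2}/\varepsilon^2)$.

*A power of $n$ is necessary (Theorem 5.2).* Suppose $H$ has two edges at distance at least 3, $d\ge k-1$, $\varepsilon\le2$ and $\delta\le1/\log n$. Then any protocol using $c\le\gamma n^{1/4}$ bits per node has MSE at least $\gamma n/c$, where $\gamma>0$ depends only on $H$. Without privacy, $O(d\log n)$ bits give the exact count. For trees this yields a dichotomy: at constant degree, constant MSE with polylogarithmic communication is possible exactly when the diameter is at most 4 (Corollary 5.5).

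*Optimal trade-offs (Theorems 4.5 and 5.1).* The first three rows of Table 1 are instances of the tight bound $\tilde\Theta(nd^{2k-2}/c)$ for non-star patterns with $r=1$. The upper bound extends to $c=d$. For triangles it then gives MSE $\tilde O(nd^3)$, communication $\tilde O(d)$ and analyst time $\tilde O(nd)$. For every $d$, this matches or improves the variance of [13] up to logarithmic factors, with polynomially less communication and time.

*Limitations.* All nodes must follow the protocol, and none may drop out or collude with the analyst. Privacy relies on the degree bound, as in [13]. The hidden powers of $d$ and $\log n$ are large, and we make no practical claim. The exponents $1/4$ and $1-1/r$ do not match, and Theorem 5.2 does not cover cycles of length 5, 6 or 7.

### 1.2 Related Work

Shuffle DP subgraph counting began with Imola, Murakami and Chaudhuri [15]. Under local edge DP, Eden et al. [12] studied triangles. Chen and Peng [9] showed that the optimal additive error for connected patterns is $\tilde\Theta(\sqrt n\,d^{k-2})$ when interaction is allowed. Local node DP is studied in [22].

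Our building blocks are additive randomized encodings, introduced by Halevi et al. [14] and constructed with statistical security for all functions in [7]. The low-rank masks of Lemma 3.2 adapt the capped-sum encoding of [14]. We additionally need encodings that involve only a node and its neighbors, and that hide who those neighbors are. Topology-hiding computation [19] has a related goal, but is interactive. Our boards are a form of DC-net [8], and our use of dummy records follows secure computation with DP leakage [18]. Section 4.3 uses color coding [1, 20].

Theorem 5.1 is a reconstruction argument in the style of [10]. Theorem 5.2 combines a reduction that duplicates nodes with three known tools: correlation rounding [21], Markov type [2], and entropy increments of random walks [6]. Lower bounds for randomized encodings by counting subfunctions appear in [3].

## 2 Preliminaries

### 2.1 Shuffle DP in Graphs

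An instance is a graph $G$ on $[n]$ with maximum degree at most a public $d<n$, where $n\ge k$. Node $i$ knows $i$ and its sorted neighbor list $A_i[1],\dots,A_i[d]$, padded with zeros. Each node sends a multiset of messages. The analyst's *view* is the union of these multisets.

Two instances are *edge neighbors* if they differ in one edge. They are *node neighbors* if they differ only in edges at one node.

**Definition 2.1.** A protocol is $(\varepsilon,\delta)$-edge (or node) shuffle DP if the views $Y,Y'$ on any edge (or node) neighbors satisfy $\Pr[Y\in E]\le e^\varepsilon\Pr[Y'\in E]+\delta$ for all events $E$.

A *seed* is a public random string drawn independently of $G$. When one is used, it is part of the view. The *cost* of a protocol is the largest expected length of a node's output under a prefix-free encoding. Both cost and MSE are worst-case over instances. We assume $0<\varepsilon\le2$ and $0<\delta<1$, and use composition, post-processing and group privacy [11].

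### 2.2 DP Mechanisms

The distribution $\mathrm{DLap}(b)$ gives $z\in\mathbb Z$ probability proportional to $e^{-|z|/b}$. Its variance is at most $2b^2$. Adding $\mathrm{DLap}(\Delta/\varepsilon)$ to an integer query of sensitivity $\Delta$ is $\varepsilon$-DP. We also need a nonnegative version.

**Lemma 2.2.** Let a histogram have $\ell_1$-sensitivity at most $\Delta\in\mathbb N$, and let $\kappa=\Delta+\lceil2\Delta\lambda/\varepsilon\rceil$. Add to each entry independent noise $z\in\{0,\dots,2\kappa\}$, with probability proportional to $e^{-\varepsilon|z-\kappa|/(2\Delta)}$. The result is $(\varepsilon/2,\,2\Delta^2e^{-\lambda})$-DP.

*Proof.* An outcome possible on both neighbors has probability ratio at most $e^{\varepsilon/2}$. For any other outcome, one of at most $\Delta$ differing entries receives one of the $2\Delta$ most extreme noise values. Each such value has probability at most $e^{-\lambda}$. □

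### 2.3 Patterns

We write $x\sim y$ for adjacency in $H$, and $N[\cdot]$ for closed neighborhoods in $H$. An *embedding* is an injective edge-preserving map $H\to G$. Their number is $\mathrm{emb}(G)\le nd^{k-1}$, and the number of copies of $H$ is $C_H(G)=\mathrm{emb}(G)/|\mathrm{Aut}(H)|$.

Since $H$ is connected, the sensitivity of $\mathrm{emb}$ is at most $\Delta_H=k^2d^{k-2}$ for edge neighbors, and at most $\Delta_H=kd^{k-1}$ for node neighbors. For $d\ge k$, replace each node of $H$ by $\lfloor d/k\rfloor$ twins. One edge then lies in $\Omega(d^{k-2})$ copies. So even a central edge DP mechanism has MSE $\Omega(d^{2k-4})$ when $\delta\le1/2$.

A graph is *$H$-partite* if it has public disjoint parts $V_x$, $x\in V(H)$, and each edge joins parts $V_x,V_y$ with $x\sim y$. Let $C^*_H(G)$ count the embeddings $\phi$ with $\phi(x)\in V_x$ for all $x$.

**Lemma 2.3.** Let $G$ be $H$-partite, and let $G_X$ keep only the edges among the parts indexed by $X$. Then
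$$C_H^*(G)=\sum_{X\subseteq V(H)}(-1)^{k-|X|}\,C_H(G_X).$$

*Proof.* The right side counts the copies that meet every part. The nodes of such a copy span at most $|E(H)|$ edges, one for each edge of $H$. So all these edges are present. □

### 2.4 Notation

Logarithms are binary, and $\|\cdot\|$ denotes total variation distance. Constants may depend on $H$, and $\tilde O$ hides powers of $\log(n/\delta)$ and $1/\varepsilon$.

Let $\lambda=\lceil C_0\log(n/(\varepsilon\delta))\rceil$ and $\mathbb F=\mathrm{GF}(2^\lambda)$. A quantity is *negligible* if it is at most $(n\lambda/\varepsilon)^{O(1)}2^{-\lambda}$. The exponents will not depend on $C_0$. We choose $C_0$ so large that every negligible quantity below is at most $\delta n^{-2k}/20$.

## 3 Main Building Blocks

A *gate* is a subprotocol with a public number of roles. One node may play several roles. A gate *reveals only $y$* if, up to negligible error, $y$ can be decoded from its view and the law of its view depends only on $y$.

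Messages are tagged with their gate, never with their sender. Suppose the nodes draw inputs for polynomially many gates in any correlated way, and then run the gates with fresh randomness. Condition on the inputs and replace the gates one at a time. This shows that the joint view is negligibly far from a randomized function of the revealed values. We use this composition rule throughout.

### 3.1 Summation

**Lemma 3.1** ([16]; see also [4]). Let each of $N$ roles split an element of $\mathbb Z_q$ into a suitable number $O(\log(qN)+\lambda)$ of uniformly random additive shares. For any two input vectors with the same sum, the multisets of shares are within distance $2^{-\lambda}$.

In an *additive* gate, each role independently encodes its input as a vector over $\mathbb F_2$, and the view is the sum of these vectors. Applying Lemma 3.1 to each coordinate implements such a gate in the shuffle model.

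### 3.2 Reading a Bit from a Hidden Neighbor

Each gate in this subsection has a distinguished role, its *owner*.

**Lemma 3.2.** Let $N$ roles hold bits with integer sum $t$, and let the owner also hold $s_0,\dots,s_N\in\mathbb F$. An additive gate of length $\mathrm{poly}(N,\lambda)$ reveals only $(t,s_t)$.

*Proof.* We first build a *lock* with threshold $\tau$ and secret $z$. The owner contributes the $(\tau+1)\times(2\tau+2)$ matrix $[\,z\,\mathrm{Id}\mid0\,]$. Each role that *jams* the lock adds $uw^\top$, for fresh uniform vectors $u,w$ over $\mathbb F$. The following statements hold except with negligible probability.

- If more than $\tau$ roles jam, their vectors $u$ span $\mathbb F^{\tau+1}$. The sum is then uniform, and its right half is nonsingular. We call the lock *closed*.
- If at most $\tau$ roles jam, the right half is singular, and the right halves of the vectors $w$ are linearly independent. A nonzero $v$ in the left kernel of the right half is therefore orthogonal to every $u$. Multiplying the left half by $v^\top$ gives $zv^\top$. We call the lock *open*.

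The law of the sum depends only on $z$ and the number of jammers.

For each $\tau\in\{0,\dots,N\}$, the owner splits $s_\tau$ into two random additive shares. One goes in a lock with threshold $\tau$, jammed by the roles holding 1. The other goes in a lock with threshold $N-\tau$, jammed by the roles holding 0. Both locks open if $\tau=t$. Otherwise exactly one opens, and it shows an independent uniform value. □

**Lemma 3.3.** Let $K$ *writers* hold bits $x_1,\dots,x_K$, and let the owner hold $\alpha,\beta\in\mathbb F$. An additive gate of length $\mathrm{poly}(K,\lambda)$ reveals only $\alpha(x_1\oplus\dots\oplus x_K)+\beta$.

*Proof.* Writer $i$ splits $x_i$ into random XOR shares $b_{i1},\dots,b_{i\lambda}$. The owner draws uniform bits $\rho_1,\dots,\rho_\lambda$ and random additive shares $\beta_1,\dots,\beta_\lambda$ of $\beta$. For each $l$, they run Lemma 3.2 on the bits $\rho_l,b_{1l},\dots,b_{Kl}$, with
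$$s_t=\alpha\,((t+\rho_l)\bmod2)+\beta_l.$$
This reveals $t_l=\rho_l+\sum_ib_{il}$ and $\alpha\bigoplus_ib_{il}+\beta_l$. Given all the bits, the latter values are uniform subject to summing to the desired output.

It remains to show that $(t_l)_l$ hides the inputs. Fix $i$. The bits $e_l=\rho_l\oplus b_{il}$ are uniform and independent of the shares. The integer $\rho_l+b_{il}$ equals 1 if $e_l=1$, and $2b_{il}$ otherwise. Unless all $e_l$ vanish, these integers depend only on $e$ and a proper subset of the shares. So changing $x_i$ moves the law of $(t_l)_l$ by at most $2^{-\lambda}$. □

**Lemma 3.4.** Let every neighbor of node $j$ offer a bit. Node $j$ privately names one neighbor, or none, and holds $L_0,L_1\in\mathbb F^m$. Let $x$ be the named neighbor's bit, or 0 if there is none. There is a gate that reveals only $L_x$, and in particular hides the neighbors of $j$. Only $j$ and its neighbors send messages, $m\cdot\mathrm{poly}(d,\lambda)$ bits each.

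*Proof.* By repetition, assume $m=1$. Identify $[n]$ with a subset of $\mathbb F$, and regard $g_i=(1,i,\dots,i^{d-1})$ as a vector in $\mathbb F_2^{d\lambda}$. Any $d$ of these vectors are linearly independent. So $j$ can find $y$ with $\langle y,g_i\rangle=1$ for the named neighbor, and $\langle y,g_i\rangle=0$ for its other neighbors.

For each coordinate $l$, run Lemma 3.3 with exactly $d$ writers. A neighbor $i$ offering $x_i$ inputs $x_ig_{il}$. Node $j$ plays the remaining writers with input 0, which it can do because it knows its degree. It uses $\alpha_l=y_l(L_0+L_1)$, and random additive shares $\beta_l$ of $L_0$. The revealed values are uniform subject to having sum $L_0+x(L_0+L_1)=L_x$. □

### 3.3 Formula Evaluation

The next lemma is a version of the theorem of [7]. We derive it here because we need it in characteristic 2.

**Lemma 3.5.** Consider a fan-in-two Boolean formula of depth $O(\log\log n)$, with one role per input bit and one extra role. An additive gate of length $\mathrm{poly}(\lambda)$ reveals only the value of the formula.

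*Proof.* By Barrington's theorem [5], there is a product $g_1\cdots g_L$ in $S_5$, with $L=\mathrm{polylog}(n)$, in which each factor is determined by one input bit. The product is a fixed 5-cycle if the formula is true, and the identity otherwise.

Following Kilian [17], the extra role draws uniform $p_1,\dots,p_{L-1}\in S_5$ and sets $p_0=p_L=1$. Encode $S_5$ in $\mathbb F$. Lemma 3.3 with $K=1$ then reveals each $p_{l-1}^{-1}g_lp_l$. These elements are uniform subject to their product. □

### 3.4 Anonymous Boards

A *board* has a public capacity $M$ and public sets of *owners* and *helpers*. It receives at most $M$ records in $\mathbb F^\ell$, where $\ell=\mathrm{poly}(\lambda)$. A helper holds any number of records in the clear. An owner $j$ has one record, which it need not know. This record is an $\mathbb F_2$-affine function, chosen by $j$, of $\mathrm{poly}(\lambda)$ bits. Each of these bits is offered and selected as in Lemma 3.4.

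**Lemma 3.6.** There is a gate that reveals only the multiset of records on a board. An owner's record costs the owner and each of its neighbors $M\cdot\mathrm{poly}(d,\lambda)$ bits. A helper sends $M\cdot\mathrm{poly}(\lambda)$ bits.

*Proof.* For each record, its owner or helper draws a uniform $\xi\in\mathbb F$ and sends it as a message. Define the linear map $P_\xi(z)=(z,\xi z,\dots,\xi^{M-1}z)$.

Write an owner's record as $z_0+\sum_lx_lz_l$. For each $l$, the owner draws a uniform vector $\rho_l$ and uses Lemma 3.4 to reveal $\rho_l+x_lP_\xi(z_l)$. All owners and helpers then join one summation. An owner contributes $P_\xi(z_0)+\sum_l\rho_l$. A helper contributes the sum of $P_\xi(z)$ over its records.

The revealed vectors are uniform subject to their total, which is the sum of $P_\xi(z)$ over all records. So the view can be simulated from the multiset of records. The points $\xi$ are distinct except with negligible probability. Solving a Vandermonde system then recovers the records in $O(M^2\ell)$ field operations. □

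## 4 Subgraph Counting

Lemma 3.4 reaches only one hop, so a long pattern has to be assembled from pieces. We let the analyst do the assembly. Each piece is posted anonymously within a block of about $n^{1-1/r}$ nodes, and pieces that fit together carry a common random token. For each assembled group, the analyst learns only its blocks and whether it is an embedding. There are $O(n)$ such descriptions, few enough to cover with dummies.

### 4.1 Mechanism

Fix a core $Q$ of size $r$, its tree $\mathcal T$, and a root. For each edge $hh'$ of $\mathcal T$, fix a *connector* in $N[h]\cap N[h']$. Partition $[n]$ into $B=\lceil n^{1/r}\rceil$ public blocks of size at most $\lceil n/B\rceil$.

A *template* $\theta$ assigns a position $\theta(x,y)\in[d]$ to each ordered pair with $x\in N[Q]$ and $y\sim x$. Every embedding $\phi$ has exactly one template satisfying $\phi(y)=A_{\phi(x)}[\theta(x,y)]$ for all these pairs. There are at most $d^{k^2}$ templates. Steps 1–4 are run independently for each.

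**Step 1: cards.** The *card* of node $i$ for $x\in N[Q]$ has the entry $i$ for $x$, and the entry $A_i[\theta(x,y)]$ for each $y\sim x$. Node $i$ also draws a uniform *token* in $\mathbb F$ and a uniform *pad* for each edge of $\mathcal T$.

Let $\Psi$ be the formula that takes one card for each pair $(h,x)$ with $h\in Q$ and $x\in N[h]$. It accepts if all entries are nonzero, and two entries are equal exactly when they are for the same node of $H$. It has depth $O(\log\log n)$. Pads have the length of the additive gate for $\Psi$ from Lemma 3.5.

**Step 2: offers.** Node $j$ owns a record $(j,h)$ for each $h\in Q$. For each $x\in N[h]$, the record collects a *packet*. This consists of a card for $x$, and a token and a pad for every tree edge at $h$ whose connector is $x$. A *blank* packet has an all-zero card and fresh uniform tokens and pads.

For $x=h$, node $j$ supplies its own packet. For $x\sim h$, each neighbor $i$ of $j$ offers its own packet if $A_i[\theta(x,h)]=j$, and a blank packet otherwise. Node $j$ selects the offer of $A_j[\theta(h,x)]$. If that entry is 0, it supplies a blank packet itself. We say that $i$ *serves* the record as $x$ if the collected packet is $i$'s own.

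**Step 3: records.** The record consists of its tokens and a *payload*. The payload is the sum of:

- the record's pads;
- the encodings of its card bits in the gate for $\Psi$;
- if $h$ is the root, the encoding of the extra role.

Node $j$ samples an encoding of both values of each card bit, so the record is an affine function of the selected bits. It posts the record on the board indexed by $\theta$, $h$ and the block of $j$.

For an edge $hh'$ of $\mathcal T$, records $(j,h)$ and $(j',h')$ are *linked* if one node serves both as the connector of that edge. In that capacity a node serves at most one record for $h$ and one for $h'$. Thus a non-backtracking walk along links projects to a non-backtracking walk in $\mathcal T$. It follows that each connected *component* of records is a copy of a subtree of $\mathcal T$. It is *complete* if the subtree is $\mathcal T$.

The *type* of a component consists of its template, its subtree, the block of each owner and, if it is complete, the value of $\Psi$ on its cards.

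**Step 4: dummies.** A template has at most $2^{r+1}B^r=O(n)$ types. Assign them publicly to the nodes, $O(1)$ each. For each of its types, a node draws a number in $\{0,\dots,2\kappa\}$ as in Lemma 2.2, with $\Delta=12r^2d^{k^2+2}$. It builds that many dummy components of the type and posts their records as a helper. Dummies use fresh tokens, pads and encodings, with fixed cards that give the required value of $\Psi$. It suffices to give each board capacity
$$M=\lceil n/B\rceil+2^{r+2}B^{r-1}\kappa=\tilde O(n^{1-1/r}d^{O(1)}).$$

**Step 5: correction.** All nodes join one summation modulo $2^\lambda$. Each contributes its total number of accepting complete dummies. Node 1 also subtracts $Z\sim\mathrm{DLap}(2\Delta_H/\varepsilon)$.

All messages are sent at once. The analyst decodes the boards and joins records with equal tokens. For each complete component it adds the payloads, which cancels the pads, and decodes $\Psi$. From the number of accepting components it subtracts the sum of Step 5, read as a signed integer. Finally it divides by $|\mathrm{Aut}(H)|$ and clips to $[0,n^k]$. If any decoding fails, it outputs 0.

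### 4.2 Analysis

**Lemma 4.1.** The number of accepting complete real components is $\mathrm{emb}(G)$. The histogram of the types of real components has $\ell_1$-sensitivity at most $\Delta$, for both edge and node neighbors.

*Proof.* Every edge of $H$ has an endpoint in $N[Q]$, so every node and edge of $H$ appears on some card. The cards of an accepting component therefore define an embedding $\phi$ with template $\theta$, and its records are the $(\phi(h),h)$. Conversely, let $\phi$ have template $\theta$. Then $\phi(x)$ serves $(\phi(h),h)$ as $x$ for all $x\in N[h]$. So these records form an accepting complete component.

Between neighboring instances, at most $2d+1$ lists differ. Call a record *affected* if its owner, or a neighbor of its owner, has a changed list. Each template has at most $r(2d+1)(d+1)\le6rd^2$ affected records. All other records keep their cards and servers. A component persists, with its type, unless it contains an affected record or a record that becomes linked to one. Each record has fewer than $r$ links. Hence at most $6r^2d^2$ components per template disappear, and at most as many appear. □

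**Theorem 4.2.** The protocol is $(\varepsilon,\delta)$-edge shuffle DP. With $\Delta_H=kd^{k-1}$, it is $(\varepsilon,\delta)$-node shuffle DP.

*Proof.* By Lemmas 3.1 and 3.6, it suffices to consider the multisets on the boards and the sum of Step 5. Condition on $Z$ and on the numbers of dummies.

Distinct components use independent tokens, pads and encodings. Within a component, each link has its own uniform token and pad. An incomplete component also has a pad that occurs in only one record, so its payloads are independent and uniform. The payloads of a complete component are uniform subject to their sum. By Lemma 3.5, this sum can be simulated from the value of $\Psi$.

Up to negligible error, the law of a real or dummy component thus depends only on its type. So the boards can be simulated from the noisy histogram of types. By Lemma 4.1, the sum of Step 5 is determined by this histogram and $\mathrm{emb}(G)+Z$.

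By Lemmas 2.2 and 4.1, the histogram is $(\varepsilon/2,\eta)$-DP for a negligible $\eta$. The value $\mathrm{emb}(G)+Z$ is $\varepsilon/2$-DP. If $\eta'$ is the total simulation error, the view is $(\varepsilon,\,\eta+(1+e^\varepsilon)\eta')$-DP, and the second parameter is at most $\delta$. □

**Theorem 4.3.** Except with probability at most $\delta n^{-2k}$, the output before clipping is $C_H(G)+Z/|\mathrm{Aut}(H)|$. The MSE is $O(d^{2k-4}/\varepsilon^2)$ under edge DP, and $O(d^{2k-2}/\varepsilon^2)$ under node DP.

*Proof.* Decoding failures, token collisions and overflow in Step 5 have negligible probability. Otherwise the dummies cancel, and Lemma 4.1 gives the first claim. Clipping never increases the error, and it limits the contribution of failures to 1. So the MSE is at most $8\Delta_H^2/\varepsilon^2+1$. □

**Theorem 4.4.** Each node sends $\tilde O(n^{1-1/r}d^{O(1)})$ bits. The analyst runs in time $\tilde O(n^{2-1/r}d^{O(1)})$.

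*Proof.* For each template, a node owns $r$ records, makes offers to at most $rd$ records, and helps on $O(1)$ boards. Lemma 3.6 bounds its cost. The analyst spends $\mathrm{poly}(d,\lambda)$ time per message, and $\tilde O(M^2)$ time on each of the $rB$ boards of a template. □

### 4.3 Reducing the Communication Cost

When $r=1$, we remove the factor $d^{O(1)}$ by sampling subgraphs of logarithmic degree.

**Theorem 4.5.** Let $r=1$, and let $1\le c\le d$ be an integer. With a seed of $\tilde O(1)$ bits, there is an $(\varepsilon,\delta)$-edge shuffle DP protocol with MSE $\tilde O(nd^{2k-2}/c)$, cost $\tilde O(c)$ and analyst time $\tilde O(nc)$.

*Proof.* Label the nodes of $H$ by $0,\dots,k-1$. Let $D$ be the least prime above $\max(d,k)$. The seed describes a $\lambda$-wise independent uniform coloring $\chi:[n]\to\mathbb Z_D$, where we may assume $\lambda\ge2k$.

For $(u,v)\in\mathbb Z_D\times[c]$, let $G^{u,v}$ be the $H$-partite subgraph of $G$ on the parts $V_x=\chi^{-1}(u+xv)$. Except with negligible probability $nD/\lambda!$, no node has $\lambda$ neighbors of one color. In that case each $G^{u,v}$ has degree at most $k\lambda$. A node that sees a violation stays silent.

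The nodes of $G^{u,v}$ estimate $C_H^*(G^{u,v})$ by Lemma 2.3, unless a part is empty. They make $2^k$ unclipped runs of the protocol above, with degree bound at most $k\lambda$ and
$$\varepsilon'=\frac{\varepsilon}{k^22^k},\qquad\delta'=\frac{\delta n^{-3k}}{k^22^{k+1}}.$$
Let $p=c/D^{k-1}$. The analyst adds all the estimates, divides by $p\,|\mathrm{Aut}(H)|$, and clips to $[0,n^k]$.

*Privacy and cost.* The colors of two distinct parts determine $(u,v)$, so an edge lies in at most $k^2$ subgraphs. Composition gives privacy, after adding to $\delta/2$ the probability of a violation on either neighbor. A node lies in $kc$ subgraphs, so Theorem 4.4 gives the cost and the time.

*Sampling error.* Let $X=\sum_{u,v}C_H^*(G^{u,v})$. Each embedding is counted in $X$ with probability $p$. This event is invariant under translating all $k$ colors, so it is independent of any single color. Hence embeddings that share at most one node are counted independently.

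A given embedding $\phi$ shares exactly $s\ge2$ nodes with $O(d^{k-s})$ embeddings. Given the colors on $\phi$, each of these is counted with probability at most $D^{s-k}$. Therefore $\mathrm{Var}[X]=O(p\cdot\mathrm{emb}(G))$, and
$$\mathrm{Var}[X/p]=O(nd^{k-1}/p)=O(nd^{2k-2}/c).$$

*Noise.* The at most $2^kDc$ runs add independent centered noises of variance $\tilde O(1)$ each. After scaling, they contribute $\tilde O(Dc/p^2)=\tilde O(d^{2k-1}/c)$, and $d<n$. Failures and violations contribute $O(1)$. □

## 5 Lower Bounds

Both bounds allow a seed.

### 5.1 Dependence on the Degree

**Theorem 5.1.** Suppose $H$ is not a star, and let $1\le c\le d/(6k2^k)$ be an integer. Every one-round protocol of cost at most $c$, private or not, has MSE $\Omega(nd^{2k-2}/c)$.

*Proof.* By Lemma 2.3, $2^k$ runs estimate $C_H^*$ at cost $c'=2^kc$. Their MSE $\sigma^2$ is at most $4^k$ times that of the protocol. Set
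$$w=\Big\lfloor\sqrt{d/(6kc')}\Big\rfloor,\qquad s=6wc',\qquad q=sw,\qquad g=\lfloor n/(kq)\rfloor,$$
so that $d/(4k)\le q\le d/k$.

Choose an edge $xy$ of $H$ whose endpoints both have degree at least 2. Build $g$ disjoint $H$-partite gadgets with parts of size $q$. In each gadget, split $V_x$ and $V_y$ into $s$ groups of size $w$. Insert complete bipartite graphs as follows:

- between group $i$ of $V_x$ and group $j$ of $V_y$, if $T_{ij}=1$;
- between group $i$ of $V_x$ and each $V_z$ with $z\sim x$, $z\ne y$, if $a_i=1$;
- between group $j$ of $V_y$ and each $V_z$ with $z\sim y$, $z\ne x$, if $b_j=1$;
- between all other adjacent parts.

All bits are independent and uniform. In total, $T$ has $m=gs^2=6gqc'$ bits. Summing over all gadgets,
$$C_H^*=4\omega\sum a_iT_{ij}b_j,\qquad\text{where }\omega=q^{k-2}w^2/4.$$

The list of a node in $V_x\cup V_y$ depends only on $T$ and the bit of its own group. Let $W$ consist of the seed and an output of each such node for both values of that bit. Then $I(T;W)\le4gqc'=2m/3$.

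All other lists depend only on $(a,b)$. So from $W$ we can simulate the estimate $\hat C$ for fresh uniform $(a,b)$. Define
$$\hat T_{ij}=\omega^{-1}\,\mathbb E\big[\hat C\,(2a_i-1)(2b_j-1)\mid W\big].$$
The functions $(2a_i-1)(2b_j-1)$ are orthonormal, and the corresponding coefficients of $C_H^*$ are $\omega T_{ij}$. Bessel's inequality gives $\mathbb E\sum(\hat T_{ij}-T_{ij})^2\le\sigma^2/\omega^2$.

If this were at most $m/100$, rounding would miss at most $0.04m$ bits in expectation. Fano's inequality would then give $I(T;W)\ge3m/4$, a contradiction. Hence
$$\sigma^2>\omega^2m/100=\Omega(q^{2k-2}w^2g)=\Omega(nd^{2k-2}/c).\qquad\square$$

### 5.2 Dependence on the Number of Nodes

The distance between two edges is the least distance between their endpoints.

**Theorem 5.2.** Suppose $H$ has two edges at distance at least 3. There is $\gamma>0$, depending only on $H$, such that the following holds. If $d\ge k-1$, $\varepsilon\le2$, $\delta\le1/\log n$ and $1\le c\le\gamma n^{1/4}$, then every $(\varepsilon,\delta)$-edge shuffle DP protocol of cost at most $c$ has MSE at least $\gamma n/c$.

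Two distant edges interact in the count only when they belong to the same copy, and their endpoints cannot know whether they do. We show that the estimate is nearly additive in the messages of a typical pair of edges. Privacy and short messages then force it to be nearly additive for an interacting pair too.

We begin with a general lemma. A *cell* is a tuple of discrete random variables $(Z,x_0,x_1,y_0,y_1)$ whose law is invariant under swapping $x_0,x_1$, and under swapping $y_0,y_1$. Its *corners* are the four triples $(Z,x_a,y_b)$. For a bounded function $f$, which may depend on $Z$, write
$$\partial(x,x';y,y')=f(x,y)-f(x',y)-f(x,y')+f(x',y').$$
Given $Z$ and $y_0=y$, the conditional law of $x_1$ given $x_0$ is the kernel of a reversible Markov chain. Let $\mu_t(x,y)$ be its law after $t$ steps from $x$. Define $\nu_t(x,y)$ symmetrically, moving $y$ with $x$ fixed.

**Lemma 5.3.** Let $\eta=I(x_1;y_1\mid Z,x_0,y_0)$, $\beta=\mathbb E\,\partial(x_0,x_1;y_0,y_1)^2$ and $t,t'\ge1$. Given $(Z,x_0,y_0)$, draw $x^*\sim\mu_t(x_0,y_0)$ and $y^*\sim\nu_{t'}(x_0,y_0)$ independently. Then each of
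$$\mathbf 1\big[|\partial(x_0,x^*;y_0,y^*)|\ge\tfrac18\big],\quad\|\mu_t(x_0,y^*)-\mu_t(x_0,y_0)\|,\quad\|\nu_{t'}(x^*,y_0)-\nu_{t'}(x_0,y_0)\|\tag{1}$$
has expectation at most $64tt'\beta+2\sqrt{tt'\eta}$.

*Proof.* Let $P'$ be the law of $(Z,x_0,x^*,y_0,y^*)$ in the statement. We construct a cell whose law $P$ is close to $P'$.

First obtain $x^*$ by $t$ steps from $x_0$, using the kernel of $x_1$ given $x_0$ conditioned on all of $(Z,y_0,y_1)$. This chain is stationary and reversible, so $(Z,x_0,x^*,y_0,y_1)$ is a cell. For such a chain and any bounded $g$,
$$\mathbb E(g(x^*)-g(x_0))^2\le t\,\mathbb E(g(x_1)-g(x_0))^2,$$
because $1-z^t\le t(1-z)$ on the spectrum, which lies in $[-1,1]$. Taking $g=f(\cdot,y_0)-f(\cdot,y_1)$ shows that the new cell has $\mathbb E\,\partial^2\le t\beta$.

Each step has expected KL divergence $\eta$ from a step of the chain defining $\mu_t$. The chain rule and data processing give $\eta'+\eta''\le t\eta$, where
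$$\eta'=I(x^*;y_1\mid Z,x_0,y_0),\qquad\eta''=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(x^*\mid Z,x_0,y_0)\,\big\|\,\mu_t(x_0,y_0)\big).$$

Now apply the same construction to the new cell in the other coordinate, for $t'$ steps. The result is a cell, with law $P$, such that $\mathbb E_P\,\partial^2\le tt'\beta$ and
$$\mathrm{KL}(P\,\|\,P')\le\eta''+t'\eta'\le tt'\eta.$$
Pinsker's inequality gives $\|P-P'\|\le\sqrt{tt'\eta}$. With Markov's inequality, this bounds the first quantity.

Since $P$ is invariant under swapping $y_0$ and $y^*$, this swap moves $P'$ by at most $2\sqrt{tt'\eta}$. By reversibility, the swap preserves the $P'$-law of $(Z,x_0,y_0,y^*)$. So the distance moved equals the expectation of the second quantity. The third is symmetric. □

**The hard instances.** Let $e,e'$ be the two distant edges. Let $X$ be the set of nodes of $H$ within distance 1 of $e$, and let $X'$ be its complement. Then $X'$ contains every node within distance 1 of $e'$.

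Take $m=\lfloor n/k\rfloor$ copies each of $H[X]$ and $H[X']$. For a uniform permutation $\pi$, join copy $i$ of $X$ to copy $\pi(i)$ of $X'$ as in $H$. Keep $e$ in copy $i$ if $a_i=1$, and keep $e'$ in copy $j$ if $b_j=1$, for independent uniform bits. Then
$$C_H=\sum_ia_ib_{\pi(i)}.$$

Call the two endpoints of a copy of $e$ a *left player*, and those of a copy of $e'$ a *right player*. Let $R_v$ consist of the bit and the messages of player $v$. Sums of these variables mean multiset unions of their messages. The view is $Y=Y_0+\sum_vR_v$, where $Y_0$ comes from the other nodes.

We condition on the seed in all information quantities. The $R_v$ are then independent of each other and of $(\pi,Y_0)$, and each has entropy at most $2c+1\le3c$. By averaging and clipping, we may assume that the estimate $\mathcal A(Y)$ is deterministic given the seed and lies in $[0,m]$. Let $\sigma^2$ be its MSE.

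Put $s=\lfloor m/(2c)\rfloor$. Order the players of each side uniformly at random, and take from each order a prefix of independent uniform length in $\{0,\dots,s-1\}$. Let $S$ be the union of the two prefixes, and let $i,j$ be the next left and right players. Set $W=Y-\sum_{v\in S}R_v$. Let $\Phi(W)$ be the mean estimate when fresh messages for $S$ are added to $W$.

Draw independent copies $R_i',R_j'$ of $R_i,R_j$, and define
$$U=W+R_i'+R_j',\qquad Z=(\text{seed},S,i,j,U),$$
$$(x_0,x_1,y_0,y_1)=(R_i',R_i,R_j',R_j),\qquad f(x,y)=\Phi(U-x-y).$$
Set $f=0$ where the subtraction is impossible. This is a cell. It remains a cell given the event $\Lambda=\{\pi(i)=j\}$.

**Lemma 5.4.** If $\sigma^2\le s/6400$, then this cell satisfies:

1. $\beta\le1/s$, and $\Pr[\,|\partial(x_0,x_1;y_0,y_1)|\ge\frac12\mid\Lambda]\ge0.24$.
2. $\eta\le3c/s$.
3. The law of a corner given $\Lambda$ has KL divergence $O(1)$ from its unconditional law.
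4. $\mathbb E[\,\|\mu_{t+1}(x_0,y_0)-\mu_t(x_1,y_0)\|\mid\Lambda]\le2\sqrt{3c/t}$ for all $t\ge1$, and symmetrically for $\nu$.

*Proof.* We have $\Pr[\Lambda]=1/m$. Given $S$, $i$, $R_i'$ and the entire execution, $j$ is uniform on at least $m/2$ players. So conditioning on $\Lambda$ at most doubles the mean of a nonnegative function of those variables. The same holds with $i$ and $j$ exchanged. We call this the *doubling bound*.

(1) Let $\mathrm{err}=\mathcal A(Y)-C_H$, and let $E_S$ be the operator that averages over $(R_v)_{v\in S}$. Then
$$\partial(x_0,x_1;y_0,y_1)=(a_i-a_i')(b_j-b_j')\mathbf 1_\Lambda+\Gamma,$$
where $\Gamma$ is the mixed difference of $E_S\,\mathrm{err}$ under resampling $R_i$ and $R_j$.

Fix the two orders. As the prefix lengths vary, the $s^2$ projections $(1-E_i)(1-E_j)E_S$ are mutually orthogonal. Hence $\mathbb E\,\Gamma^2\le4\sigma^2/s^2$, and
$$\beta\le\frac1{2m}+\frac{8\sigma^2}{s^2}\le\frac1s.$$

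Varying only the left prefix shows that resampling $R_i$ changes $E_S\,\mathrm{err}$ by mean square at most $2\sigma^2/s$. Given $\Lambda$, this is at most $4\sigma^2/s$ by the doubling bound. Now $\Gamma$ is the difference of two such changes, which have the same law given $\Lambda$. So $\mathbb E[\Gamma^2\mid\Lambda]\le16\sigma^2/s$, and $\Pr[|\Gamma|>\frac12\mid\Lambda]\le0.01$. Given $\Lambda$, the first term is $\pm1$ with probability $1/4$.

(2) By independence, $\eta=I(R_i;R_j\mid S,i,j,Y,(R_v)_{v\in S})$. Fix the orders and the left prefix, and sum over the $s$ lengths of the right prefix. By the chain rule, the sum is at most the entropy of $R_i$.

(3) Write $\pi$ as a product of transpositions $(1\ \xi_1)\cdots(m\ \xi_m)$, with independent uniform $\xi_l\in[l]$. Changing one $\xi_l$ changes $\pi$ in at most three places, and so changes $O(1)$ edges. Deleting edges before inserting them respects the degree bound. So group privacy applies, with parameters $\varepsilon_1=O(1)$ and $\delta_1=O(\delta)$.

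Fix $\xi_{-l}$. The likelihood ratio of the view given $\xi_l$, against its average over $\xi_l$, never exceeds $m$. By privacy, it exceeds $2e^{\varepsilon_1}$ with probability at most $2\delta_1$. Thus
$$I(\xi_l;Y\mid\xi_{-l})\le\log(2e^{\varepsilon_1})+2\delta_1\log m=O(1).$$
Since the $\xi_l$ are independent, summing gives $I(\pi;Y)=O(m)$.

For each fixed $S$, it follows that $I(\pi;W)\le I(\pi;Y)+3c|S|=O(m)$. Hence
$$\sum_lI(\pi(l);W)\le\log(m^m/m!)+I(\pi;W)=O(m).$$
The corner $(Z,x_0,y_0)$ consists of the seed, $(S,i,j,W)$ and independent copies. Given $S$, the pair $(i,j)$ is uniform on at least $m^2/4$ pairs. The divergence is therefore at most the mean over $S$ of $\frac4m\sum_lI(\pi(l);W)$, which is $O(1)$.

(4) Let $(X_l)$ be the stationary chain defining $\mu$, and let $h_l$ be the entropy of $X_l$ given $(X_0,Z,y_0)$. Then
$$h_{l+1}-h_l=I(X_1;X_{l+1}\mid X_0,Z,y_0)=\mathbb E\,\mathrm{KL}\big(\mu_l(x_1,y_0)\,\big\|\,\mu_{l+1}(x_0,y_0)\big).$$
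These increments are nonincreasing by data processing, and their sum is at most $3c$. By Pinsker's inequality, the unconditional mean distance is at most $\sqrt{3c/t}$.

A step from $x$ samples the posterior of $R_i$ given the seed, $S$, and that the messages outside $S$ equal $(W+R_i')-x$. So the distance does not involve $j$ or $R_j'$, and the doubling bound applies. □

*Proof of Theorem 5.2.* Suppose $\sigma^2\le s/6400$. Let $\zeta=1/40$, and choose $t=O(c)$ with $2\sqrt{3c/t}\le\zeta/100$.

Call a value of $(Z,x_0,y_0)$ *good* if, conditioned on it, all three quantities in (1) have mean at most $\zeta$, for all walk lengths in $\{t,t+1\}$. By Lemma 5.3 and parts 1 and 2 of Lemma 5.4, a corner is bad with probability
$$p_0=O\big(t^2/s+t\sqrt{c/s}\big)=O\big(c^3/n+c^2/\sqrt n\big)=O(\gamma^2).$$
By part 3 and data processing, its probability of being bad given $\Lambda$ is $O(1)/\log(1/p_0)$. This is at most $0.01$ for small $\gamma$.

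For $a,b\in\{0,1\}$, write
$$\mu^{ab}=\mu_{t+1-a}(x_a,y_b),\qquad\nu^{ab}=\nu_{t+1-b}(x_a,y_b).$$
By part 4 and the symmetries of the cell, each of the four distances $\|\mu^{0b}-\mu^{1b}\|$ and $\|\nu^{a0}-\nu^{a1}\|$ exceeds $\zeta$ with probability at most $0.01$ given $\Lambda$. By part 1, there is therefore an outcome in which:

- all four corners are good;
- these four distances are at most $\zeta$;
- $|\partial(x_0,x_1;y_0,y_1)|\ge1/2$.

Fix such an outcome. Averaging the triangle inequality over $y^*\sim\nu^{00}$ gives
$$\|\mu^{00}-\mu^{01}\|\le\mathbb E\|\mu^{00}-\mu_{t+1}(x_0,y^*)\|+\mathbb E\|\mu_{t+1}(x_0,y^*)-\mu^{01}\|\le\zeta+2\zeta.$$
For the last term we replaced $\nu^{00}$ by $\nu^{01}$, and used that $(Z,x_0,y_1)$ is good. Hence every $\mu^{ab}$ is within $4\zeta$ of $\mu^{00}$. Symmetrically, every $\nu^{ab}$ is within $4\zeta$ of $\nu^{00}$.

Draw $(x^*,y^*)\sim\mu^{00}\times\nu^{00}$. For each corner, $|\partial(x_a,x^*;y_b,y^*)|\ge1/8$ has probability at most $9\zeta$. Since $36\zeta<1$, some $(x^*,y^*)$ avoids all four events. But then
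$$|\partial(x_0,x_1;y_0,y_1)|=\Big|\sum_{a,b}(-1)^{a+b}\,\partial(x_a,x^*;y_b,y^*)\Big|<\frac12,$$
a contradiction. So $\sigma^2>s/6400\ge\gamma n/c$ for small $\gamma$. □

### 5.3 Summary

Theorems 4.5 and 5.1 together give the tight bounds in Table 1. For trees, Theorems 4.2–4.4 and 5.2 leave no case undecided.

**Corollary 5.5.** Let $H$ be a tree. Fix $d\ge k-1$ and $\varepsilon\le2$, and let $\delta=n^{-\Theta(1)}$. Under edge shuffle DP, MSE $O(1)$ is achievable with $\mathrm{polylog}(n)$ bits per node if $H$ has diameter at most 4. Otherwise it requires $\Omega(n^{1/4})$ bits per node.

*Proof.* If the diameter is at most 4, a center of $H$ is a core, so $r=1$. Otherwise, the first and last edges of a 5-hop path in $H$ are at distance 3. □

## 6 Future Work

For 5-hop paths at constant degree, the communication needed for central accuracy lies between $\Omega(n^{1/4})$ and $\tilde O(n^{1/2})$, and the right exponent is open. It is also open whether every pattern with $r\ge2$ needs a power of $n$. The 5-cycle is the smallest undecided case. For triangles, the optimal error at budgets slightly above $d$ bits remains unknown.
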